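# The Price of Low Bias in Non-Adaptive Sparse Shapley Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When at most $s$ of $n$ players affect a game, its Shapley values can be estimated from far fewer than $n$ evaluations. Parada et al. [2026] reach relative error $\epsilon$ with $\widetilde O(s^2/\epsilon)$ non-adaptive evaluations. We show that bias decides how far this bound can be improved. Require mean squared error at most $\epsilon$ and squared bias at most $\beta\le\epsilon$, both relative to the Kernel SHAP residual. For $2\le s\le n/2$ and $2^{-s/5}\le\epsilon\le1$, the optimal number of non-adaptive evaluations is

$$\min\Big\{\frac s\beta,\ \Big(\frac{s^4}{\epsilon^2\beta}\Big)^{1/3},\ \frac{s^2}\epsilon,\ \frac n\epsilon\Big\},$$

up to factors polylogarithmic in $n/\epsilon$. For unbiased estimators, the quadratic rate is therefore optimal when $s\le\sqrt n$, and sparsity gives no polynomial saving for larger $s$. We also show that the unbiased rate changes if queries may be adaptive, or if only the Shapley vector is assumed to be sparse.

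## 1 Introduction

Shapley values divide the output of a model among its $n$ input features. They are defined by a value function $v:2^{[n]}\to\mathbb R$, and the main cost of estimating them is the number of evaluations of $v$. Kernel SHAP [Lundberg and Lee, 2017] and Leverage SHAP [Musco and Witter, 2025] choose all their coalitions before seeing any value. We call such methods *non-adaptive*.

Parada et al. [2026] study games in which all but $s$ players are dummies. Their non-adaptive estimator uses $\widetilde O(s^2/\epsilon)$ evaluations, and they ask about the gap between quadratic and linear dependence on $s$. It exploits sparsity by selecting a support from the data, and it comes with no separate guarantee on bias.

Bias matters because it is the part of the error that repetition cannot remove. Unbiased estimates can be pooled across machines or refined by further runs. For general games they are available at a cost nearly linear in $n$, so one might expect a cost nearly linear in $s$ in the sparse case. We show that this is false.

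**Our Contributions.** Consider games with at most $s$ non-dummy players, where $2\le s\le n/2$, and accuracy $2^{-s/5}\le\epsilon\le1$.

- We prove that every unbiased non-adaptive estimator needs $\Omega\big(\epsilon^{-1}\min\{s^2/\log(s/\epsilon),\,n\}\big)$ evaluations (Theorem 4). The coalitions may be arbitrarily correlated and the estimator arbitrarily nonlinear.
- We determine the non-adaptive cost at every level of bias, up to logarithms (Theorem 1). Write $R=\epsilon/\beta$ for the number of runs that can usefully be averaged. For $n\ge s^2$ there are three regimes:

| Range of $R$ | Evaluations per run |
|---|---|
| $1\le R\le\sqrt s$ | $\widetilde\Theta(Rs/\epsilon)$ |
| $\sqrt s\le R\le s^2$ | $\widetilde\Theta(R^{1/3}s^{4/3}/\epsilon)$ |
| $R\ge s^2$, or no bias | $\widetilde\Theta(s^2/\epsilon)$ |

- We show that both assumptions matter. With adaptive queries, $\widetilde O(s/\epsilon+s^2)$ evaluations suffice without bias (Proposition 6). If only the Shapley vector is sparse, unbiased estimation needs $\Omega(n/\epsilon)$ evaluations, even adaptively (Proposition 7).

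The endpoint $R=1$, where bias is unconstrained, follows from a short thresholding argument. Our subject is the rest of the curve.

**Related Work.** **Shapley value estimation.** Unbiased estimators for general games are analyzed by Covert and Lee [2021], Chen et al. [2025], and Li et al. [2026]. Jia et al. [2019] exploit sparsity through compressed sensing. Karakaya and Ercetin [2026] give a lower bound of order $s\log(n/s)$ for support identification from queries of bounded capacity. We know of no earlier lower bound in the model of Parada et al. that exceeds $s/\epsilon$ by a polynomial factor.

**Bias in sparse estimation.** Jung et al. [2011] and Derumigny and Schmidt-Hieber [2023] prove bias–variance lower bounds for sparse vectors in Gaussian noise. There, unbiasedness forces a variance proportional to the ambient dimension. We use their change-of-measure approach for our bounds of order $n/\epsilon$. Games with dummies behave differently, because exact evaluations can certify that a player matters.

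**Junta testing.** Blais [2008] and Servedio et al. [2015] use edge isoperimetry to limit non-adaptive testers. Chen et al. [2017] prove an $\widetilde\Omega(s^{3/2}/\epsilon)$ testing bound using random addressing variables. We borrow both ideas. Our hard games also resemble the random DNF formulas of Talagrand [1996].

## 2 Preliminaries

**The regression view.** Let $z_S$ be the indicator vector of $S$, and let $a_S=z_S-\frac{|S|}n\mathbf 1$. For $0<|S|=k<n$, define

$$\mu(S)=\frac{n}{\binom nk k(n-k)}=\int_0^1p^{k-1}(1-p)^{n-k-1}\,dp. \tag{1}$$

Set $\mu(\emptyset)=\mu([n])=0$ and $\|f\|_\mu^2=\sum_S\mu(S)f(S)^2$. The total mass $W=\sum_S\mu(S)$ lies in $[2,2\log(en)]$. The *residual* of a game $v$ with Shapley vector $\phi=\phi(v)$ is

$$\mathcal E(v)=\|v-v(\emptyset)-\langle\phi,z_\cdot\rangle\|_\mu^2.$$

This is $n\|\mathbf Z\phi-\mathbf y\|_2^2$ in the notation of Parada et al. A vector $x$ is *efficient* if $\langle x,\mathbf 1\rangle=v([n])-v(\emptyset)$. For such $x$, the regression characterization of Shapley values [Musco and Witter, 2025] gives

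$$\|v-v(\emptyset)-\langle x,z_\cdot\rangle\|_\mu^2=\mathcal E(v)+\|x-\phi\|_2^2. \tag{2}$$

So a $(1+\epsilon)$-approximation of the regression loss means exactly that $\|x-\phi\|_2^2\le\epsilon\mathcal E(v)$.

Call $f$ *normalized* if $f(\emptyset)=f([n])=0$. Then

$$\phi(f)=\sum_S\mu(S)f(S)a_S,\qquad \mathcal E(f)\le\|f\|_\mu^2. \tag{3}$$

**Marginal contributions.** Write $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$. Let $\chi_i(S)$ be $1$ if $i\in S$ and $-1$ otherwise. Form a random coalition $U$ by drawing $p$ uniformly from $[0,1]$ and including each player independently with probability $p$. For normalized $f$,

$$\phi_i(f)=\mathbb E\,\partial_if(U),\qquad \mathbb E(\partial_if(U))^2\le2\|f\|_\mu^2. \tag{4}$$

The identity is due to Owen [1972]. The inequality holds because, for $0<|S|<n$, we have $\mathbb P(U\in\{S,S\triangle\{i\}\})=\mu(S)|a_{S,i}|\le\mu(S)$.

**Sparse influence and bias.** Player $i$ is a *dummy* if $\partial_iv\equiv0$. An *$s$-junta* is a game with at most $s$ non-dummy players. An *$(\epsilon,\beta)$-estimator* is a randomized algorithm whose output satisfies, for every $s$-junta $v$,

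$$\mathbb E\|\widehat\phi-\phi\|_2^2\le\epsilon\,\mathcal E(v),\qquad \|\mathbb E\widehat\phi-\phi\|_2^2\le\beta\,\mathcal E(v).$$

Projecting the output onto the efficient vectors costs two queries and increases neither quantity.

Let $m^\star$ be the least worst-case query count of a non-adaptive $(\epsilon,\beta)$-estimator. Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1 (Query complexity).** *Let $2\le s\le n/2$, $2^{-s/5}\le\epsilon\le1$, and $0\le\beta\le\epsilon$. With $1/0=\infty$, put*

$$M=\min\Big\{\frac s\beta,\ \Big(\frac{s^4}{\epsilon^2\beta}\Big)^{1/3},\ \frac{s^2}\epsilon,\ \frac n\epsilon\Big\}.$$

*Then $cM/\log^2(s/\epsilon)\le m^\star\le CM\log^3(n/\epsilon)$.*

Theorem 4 gives the lower bound and Theorem 5 gives the upper bound.

## 3 A Lower Bound for Low-Bias Estimators

### 3.1 The Hard Games

We build games that are rarely nonzero. An estimator with low bias cannot ignore the rare values, yet it seldom learns which players caused them.

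Let $d=\lfloor s/2\rfloor$ and $\theta=(d\log s)^{-1/2}$. The construction has a density $\eta\in(0,1]$ and a sensitivity $\rho\in[\theta,1]$. Choose distinct *address players* $J_1,\dots,J_d$ and *signal players* $I_1,\dots,I_d$ uniformly at random. Choose independent uniform signs $\sigma_1,\dots,\sigma_d$. Let $\mathcal B$ consist of the strings in $\{\pm1\}^d$ with between $d/4$ and $3d/4$ positive entries.

A *term* is a pair $(y,\omega)\in\mathcal B\times\{+1,-1,*\}^d$. A coalition $S$ satisfies it if

- its address $\chi_J(S)=(\chi_{J_l}(S))_{l\le d}$ equals $y$, and
- $\chi_{I_l}(S)=\omega_l$ whenever $\omega_l\ne*$.

Give each term an independent Poisson multiplicity with mean $\eta\prod_lw_l(\omega_l)$, where

$$w_l(*)=1-\rho,\qquad w_l(\pm1)=\rho\pm\theta\sigma_l.$$

Let $v(S)$ be the total multiplicity of the terms that $S$ satisfies. Then $v$ is a normalized $s$-junta. Given the players and signs, $v(S)$ is Poisson with mean

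$$\bar v(S)=\eta\,\mathbf 1\{\chi_J(S)\in\mathcal B\}\prod_{l=1}^d\big(1+\theta\sigma_l\chi_{I_l}(S)\big). \tag{5}$$

This mean does not depend on $\rho$. We can therefore make a signal player harder to detect without changing its expected Shapley value.

The *null game* is defined in the same way, except that $w_1(*)=1$ and $w_1(\pm1)=0$. In it, $I_1$ is a dummy. We write $\mathbb E_0$ for expectation under the null game.

**Lemma 2 (Moments).** *If $s$ is sufficiently large and $\epsilon\ge2^{-s/5}$, then*

$$\max\{\mathbb E\,\mathcal E(v),\mathbb E_0\,\mathcal E(v)\}\le24\eta,\qquad \mathbb E[\sigma_1\phi_{I_1}]\ge\tfrac23\theta\eta,\qquad \mathbb E\,\phi_{I_1}^2\le C\eta(\eta+\epsilon)/d.$$

The proof is in Appendix A.1.

### 3.2 What Non-Adaptive Queries Reveal

Low bias forces $\widehat\phi_{I_1}$ to correlate with $\sigma_1$. The next lemma shows that this correlation must be paid for with a large second moment, either in the hard game or in the null game.

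**Lemma 3 (Correlation bound).** *Let $s$ be sufficiently large, and fix a set $Q$ of at most $m$ coalitions, where $m\ge2$. Suppose $h=\eta m$ satisfies $1\le h\le1/(13\theta^2)$, and take $\rho=h^{-1/2}$. Every real function $X$ of $I_1$ and $(v(S))_{S\in Q}$ satisfies*

$$\big(\mathbb E[\sigma_1X]\big)^2\le C\theta^2\Big(\frac{h^{3/2}\log m}{d}\,\mathbb EX^2+h\,\mathbb E_0X^2\Big).$$

The proof, in Appendix A.2, asks whether some term present in the game separates two queries through $I_1$ alone. Such a term is a *witness*. Edge isoperimetry bounds the probability of a witness by $O(\rho h\log m/d)$, which leads to the first summand. Without a witness, the data could have come from the null game. Any credit given to $I_1$ must then also be given to about $n$ dummies, which leads to the second summand.

### 3.3 Main Lower Bound

**Theorem 4.** *Under the assumptions of Theorem 1, every non-adaptive $(\epsilon,\beta)$-estimator uses at least $cM/\log^2(s/\epsilon)$ queries. If $\beta=0$, it uses at least*

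$$\frac c\epsilon\min\Big\{\frac{s^2}{\log(s/\epsilon)},\ n\Big\}.$$

The proof is in Appendix A.3. It takes $\eta$ of order $\max\{1/m,\beta\log s\}$, so the nonzero values are frequent enough that ignoring them would violate the bias bound.

## 4 Estimators That Attain the Bound

A preliminary sparse regression reduces the problem to a normalized $2s$-junta $f$, with errors measured against $\|f\|_\mu^2$ (Lemma 8). We then combine two tools.

**Kernel averages.** Draw $S_1,\dots,S_N$ independently from $\mu/W$, and let $G_N(f)=\frac WN\sum_jf(S_j)a_{S_j}$. This is the unbiased Kernel SHAP estimator of Covert and Lee [2021]. Each query informs every coordinate, but also adds noise to every dummy. Write $\mathrm{Top}_{2s}$ for the map that keeps the $2s$ entries of largest magnitude.

**Hashed marginals.** Take a base coalition $S$, a set $F$ of players, an integer $t\ge1$, and an odd integer $r$. Hash $F$ uniformly into $10t$ buckets, independently $r$ times. Query $S$, and query $S\triangle B$ for every bucket $B$. If $B_j(i)$ is the bucket of $i\in F$ in repetition $j$, return

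$$\widehat\partial_i=\operatorname*{median}_{j\le r}\ \chi_i(S)\big(f(S)-f(S\triangle B_j(i))\big).$$

This is the hashing device of Charikar et al. [2002]. If $F$ has at most $t$ non-dummy players and $r$ is a large multiple of $\log n$, it returns every $\partial_if(S)$ exactly with high probability.

**Theorem 5.** *Let $2\le s\le n/2$ and $0<\epsilon\le1$. The following non-adaptive estimators exist.*

1. *An $(\epsilon,0)$-estimator with $O(\epsilon^{-1}\min\{s^2,n\}\log n)$ queries. It is unbiased on all games, including those that are not juntas.*
2. *For $0<\beta\le1$, a $(\beta,\beta)$-estimator with $O(\beta^{-1}s\log^2n)$ queries.*
3. *For $\epsilon/s^2\le\beta\le\epsilon$, an $(\epsilon,\beta)$-estimator with $O\big((s^4/(\epsilon^2\beta))^{1/3}\log^3(n/\epsilon)\big)$ queries.*

The proof is in Appendix B. These cases cover Theorem 1, because the second term of $M$ exceeds the third when $\beta<\epsilon/s^2$.

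Part 3 uses Algorithm 1, which concentrates its marginal queries on a random $1/k$ fraction of the players. For each of them, one batch of queries decides which of two unbiased estimates to use. All queried coalitions can be drawn in advance.

**Algorithm 1: Low-bias sparse estimation**

**Require:** a normalized $2s$-junta $f$ and parameters $k,N_0,N_1,N_2,t,r$.

1. Let $b$ be the maximum of $|f|$ on $N_0$ independent draws from $\mu/W$. Let $g$ be $f$ clipped to $[-b,b]$.
2. From independent samples, compute $\psi=\mathrm{Top}_{2s}(G_{N_1}(g))$ and $G=G_{N_1}(g)$.
3. Put each player in $F$ independently with probability $1/k$.
4. Compute hashed marginals of $g$ on $F$ at $2N_2$ independent copies of $U$.
5. For $i\in F$, set $Y_i=G_i$ if any of its first $N_2$ marginals is nonzero. Otherwise let $Y_i$ be the mean of its last $N_2$ marginals.
6. Return $\psi_i+k(Y_i-\psi_i)$ for $i\in F$, and $\psi_i$ for $i\notin F$.

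## 5 The Roles of Adaptivity and Dummy Players

An adaptive estimator can stop to investigate a rare value when it meets one.

**Proposition 6.** *For $2\le s\le n/2$ and $0<\epsilon\le1$, there is an adaptive $(\epsilon,0)$-estimator that makes $O((s/\epsilon+s^2)\log n)$ queries on every $s$-junta.*

For $n\ge s^2$ and $2^{-s/5}\le\epsilon\le1/s$, adaptivity thus saves a factor of $s$, up to logarithms.

The main guarantee of Parada et al. uses only the sparsity of $\phi$, although their model assumes dummies. For unbiased estimation, the weaker assumption is not enough.

**Proposition 7.** *Let $2^{-n/4}\le\epsilon\le1$. Suppose an estimator, possibly adaptive, is unbiased and has mean squared error at most $\epsilon\mathcal E(v)$ whenever $\phi(v)$ has at most two nonzero entries. Then its worst-case query count is at least $cn/\epsilon$.*

Both proofs are in Appendix C.

## 6 Conclusion

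In the parameter range of Theorem 1, with $n\ge s^2$, the linear and quadratic rates are the two ends of one curve for non-adaptive estimators. Up to logarithms, the linear rate requires a worst-case bias comparable to the whole error. The quadratic rate becomes necessary once the squared bias is $s^2$ times smaller than the mean squared error. Beyond that point, exact unbiasedness costs no further polynomial factor.

**Limitations and Future Directions.** Our results concern worst-case query counts and mean squared error. We make no running-time or empirical claims. The logarithmic gaps remain open, and they become large when $\epsilon$ is exponentially small. We also do not know whether the additive $s^2$ in Proposition 6 is necessary.

## A Proofs of Lemmas 2 and 3 and Theorem 4

We use three elementary facts about the integers $k\in[d/4,3d/4]$, valid for $d\ge5$:

$$\#\{k\}\ge\frac{d+1}3,\qquad \sum_k\frac d{k(d-k)}\le6,\qquad \binom dk\ge2^{d/2}. \tag{6}$$

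### A.1 Moments of the hard games

*Proof of Lemma 2.* Fix the players. Since $(1+\theta^2)^d\le e$, equation (5) gives

$$\mathbb Ev(S)^2=\mathbb E[\bar v(S)+\bar v(S)^2]\le4\eta\,\mathbf 1\{\chi_J(S)\in\mathcal B\}.$$

The same bound holds for the null game. By (1), the coalitions with exactly $k$ address players have $\mu$-mass $d/(k(d-k))$. The first claim follows from (3) and (6).

By linearity and (4),

$$\mathbb E[\phi_{I_1}\mid\sigma]=2\theta\eta\sigma_1\,\mathbb E_U\Big[\mathbf 1\{\chi_J(U)\in\mathcal B\}\prod_{l\ge2}(1+\theta\sigma_l\chi_{I_l}(U))\Big]. \tag{7}$$

The number of address players in $U$ is uniform on $\{0,\dots,d\}$. Multiplying (7) by $\sigma_1$ and averaging over the signs therefore gives the second claim.

By Jensen's inequality, (7) has second moment at most $4e\theta^2\eta^2$. It remains to bound the conditional variance. Write $v=\sum_{y\in\mathcal B}v_y$, where $v_y$ collects the terms with address $y$. Given $\sigma$, these games are independent.

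The marginal $\partial_{I_1}v_y(U)$ equals $\partial_{I_1}v(U)$ if $\chi_J(U)=y$, and vanishes otherwise. That event has probability at most $2^{-d/2}$ by (6). Cauchy–Schwarz and $v\ge0$ give

$$\mathbb E\operatorname{Var}(\phi_{I_1}\mid\sigma)\le\sum_y\mathbb E\,\phi_{I_1}(v_y)^2\le2^{-d/2}\,\mathbb E(\partial_{I_1}v(U))^2\le8\eta2^{-d/2}.$$

For large $s$ we have $d2^{-d/2}\le2^{-s/5}\le\epsilon$, which proves the third claim. □

### A.2 The correlation bound

*Proof of Lemma 3.* Let $\Gamma$ consist of all the chosen players and the signs $\sigma_2,\dots,\sigma_d$. It is independent of $\sigma_1$ and has the same law in the hard and null games.

**Step 1: reduce to Poisson counts.** A *stem* $\tau=(y,\omega_2,\dots,\omega_d)$ is a term with its condition on $I_1$ removed. Let $\lambda_\tau=\eta\prod_{l\ge2}w_l(\omega_l)$, and let $Q_\tau$ be the set of queries satisfying $\tau$. Discard stems with $Q_\tau=\emptyset$.

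Call $\tau$ *plain* if $\chi_{I_1}$ takes a single value $b_\tau$ on $Q_\tau$, and *split* otherwise. Put

$$H=\sum_{\tau\text{ plain}}\lambda_\tau,\qquad K=\sum_{\tau\text{ split}}\lambda_\tau.$$

Given $\Gamma$, the answers are a fixed function of the following multiplicities. Given $\sigma_1$ as well, these are independent Poisson variables.

| Stem | Terms counted | Mean | Null mean |
|---|---|---|---|
| plain | $\omega_1\in\{*,b_\tau\}$ | $\lambda_\tau(1+\theta\sigma_1b_\tau)$ | $\lambda_\tau$ |
| split | $\omega_1=*$ | $\lambda_\tau(1-\rho)$ | $\lambda_\tau$ |
| split | $\omega_1=b$, for each $b=\pm1$ | $\lambda_\tau(\rho+\theta\sigma_1b)$ | $0$ |

Let $V$ be the event that some count in the last row is positive, that is, that a witness exists.

**Step 2: bound $K$ and $H$.** Group stems by the set $A=\{l\ge2:\omega_l\ne*\}$. Averaging over the signs replaces $\lambda_\tau$ by $\eta\rho^{|A|}(1-\rho)^{d-1-|A|}$. These numbers sum to $\eta$ over all $A$.

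Fix $A$, and project $Q$ onto the cube with coordinate set

$$D=\{J_1,\dots,J_d,I_1\}\cup\{I_l:l\in A\}.$$

Distinct split stems with this $A$ give distinct edges of the projected set in direction $I_1$. A set of at most $m$ cube vertices spans at most $\frac12m\log_2m$ edges [Harper, 1964]. Given the set $D$, the player $I_1$ is uniform in $D$, and $|D|>d$. Hence

$$\mathbb EK\le\frac{h\log_2m}{2d}. \tag{8}$$

Next, $H\le\eta\sum_{S\in Q}\prod_{l\ge2}(1+\theta\sigma_l\chi_{I_l}(S))$. Each product has $q$-th moment at most $\cosh(q\theta)^d\le e^{q^2\theta^2d/2}$. For $q=3\log s$, Minkowski's inequality gives $(\mathbb EH^q)^{1/q}\le e^{3/2}h$. By Markov's inequality,

$$\mathbb P(H>13h)\le s^{-3}. \tag{9}$$

**Step 3: outcomes with a witness.** Condition on $\Gamma$. For $\sigma_1=\pm1$, write the law of the counts as $P_\pm=A_\pm\otimes B_\pm$, where $A_\pm$ covers the plain stems and $B_\pm$ the split stems. We have $\mathbb E[\sigma_1X\mathbf 1_V\mid\Gamma]=\frac12\sum_VX(P_+-P_-)$. By Cauchy–Schwarz,

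$$\big(\mathbb E[\sigma_1X\mathbf 1_V\mid\Gamma]\big)^2\le\mathbb E[X^2\mid\Gamma]\sum_V\big(\sqrt{P_+}-\sqrt{P_-}\big)^2.$$

For product Poisson laws $P,P'$ with means $\alpha_j,\alpha_j'$, direct calculation gives

$$\sum(\sqrt P-\sqrt{P'})^2=2-2e^{-\frac12\sum_j(\sqrt{\alpha_j}-\sqrt{\alpha_j'})^2}\le\sum_j\big(\sqrt{\alpha_j}-\sqrt{\alpha_j'}\big)^2.$$

Also $(\sqrt{u+\theta}-\sqrt{u-\theta})^2\le2\theta^2/u$ for $u\ge\theta$. So the left side is at most $2\theta^2H$ for the pair $A_\pm$, and at most $4\theta^2K/\rho$ for the pair $B_\pm$. Now use $B_+(V)\le2\rho K$ and

$$\sqrt{P_+}-\sqrt{P_-}=\sqrt{B_+}\big(\sqrt{A_+}-\sqrt{A_-}\big)+\sqrt{A_-}\big(\sqrt{B_+}-\sqrt{B_-}\big).$$

This yields

$$\big(\mathbb E[\sigma_1X\mathbf 1_V\mid\Gamma]\big)^2\le8\theta^2K\Big(\rho H+\frac1\rho\Big)\mathbb E[X^2\mid\Gamma]. \tag{10}$$

**Step 4: outcomes without a witness.** On $V^c$, the density of $P_\pm$ with respect to the null law is $\Lambda L_\pm$. Here $L_\pm$ is the likelihood ratio of the plain counts. The factor $\Lambda$ equals $(1-\rho)^{N_*}e^{-\rho K}$, where $N_*$ is the total count in the second row of the table. It is at most $1$ and does not depend on $\sigma_1$.

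The Poisson generating function gives $\mathbb E_0[L_\pm^2\mid\Gamma]=e^{\theta^2H}$ and $\mathbb E_0[L_+L_-\mid\Gamma]=e^{-\theta^2H}$. By Cauchy–Schwarz,

$$\big(\mathbb E[\sigma_1X\mathbf 1_{V^c}\mid\Gamma]\big)^2\le\sinh(\theta^2H)\,\mathbb E_0[X^2\mid\Gamma]. \tag{11}$$

**Step 5: combine.** On $\{H\le13h\}$ we have $\rho H+1/\rho\le14\sqrt h$ and $\sinh(\theta^2H)\le26\theta^2h$. Average the square roots of (10) and (11) over this event, using Cauchy–Schwarz and (8). On its complement, use (9). We obtain

$$|\mathbb E[\sigma_1X]|\le\Big(C\theta\sqrt{h^{3/2}\log m/d}+s^{-3/2}\Big)\sqrt{\mathbb EX^2}+C\theta\sqrt{h\,\mathbb E_0X^2}.$$

Since $s^{-3}\le\theta^2/d$, the term $s^{-3/2}$ is absorbed. □

### A.3 Choosing the density

*Proof of Theorem 4.* Suppose the estimator uses $m$ queries.

First, $m\ge s$. Indeed, additive games have zero residual and must be recovered exactly, almost surely. Fewer than $s$ linear measurements cannot recover a Gaussian vector of $s$ coefficients.

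Put $L=\log(s/\epsilon)$ and $\beta'=216\beta\log s$. We may assume the following:

- $s$ is large, since otherwise $M\le s^22^{s/5}$ is bounded;
- $m\le s^2/\epsilon$, so that $\log m\le2L$;
- $\beta'\le1$, since otherwise $m\ge s\ge s/\beta'$ already suffices.

Take $\eta=\max\{1/m,\beta'\}$, so that $h=\max\{1,\beta'm\}$. If $13\theta^2h>1$, then $h=\beta'm$ and $m\ge cs/\beta$, and we are done. Otherwise use the games of Lemma 3, with $X=\widehat\phi_{I_1}$.

The $d$ signal players are exchangeable. The bias bound and Lemma 2 therefore give

$$|\mathbb E[\sigma_1(X-\phi_{I_1})]|\le\sqrt{24\beta\eta/d}\le\theta\eta/3.$$

Hence $\mathbb E[\sigma_1X]\ge\theta\eta/3$. In the same way, the error bound and Lemma 2 give $\mathbb EX^2\le C\eta(\eta+\epsilon)/d$.

In the null game, conditionally on everything else, $I_1$ is uniform among at least $n/2$ dummies. Thus $\mathbb E_0X^2\le48\epsilon\eta/n$.

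Apply Lemma 3 for each value of the estimator's internal randomness, and average using Jensen's inequality. Dividing by $\theta^2\eta^2$ gives

$$c\le\frac{h^{3/2}L}{s^2}+\frac{\epsilon m\sqrt h\,L}{s^2}+\frac{\epsilon m}n.$$

At least one summand is bounded below by a constant.

- If it is the first, then $h>1$, because $L\le s$ and $s$ is large. So $h=\beta'm$ and $m\ge cs/(\beta L^2)$.
- If it is the second and $h=1$, then $m\ge cs^2/(\epsilon L)$.
- If it is the second and $h=\beta'm$, then $m\ge c(s^4/(\epsilon^2\beta))^{1/3}/L$.
- If it is the third, then $m\ge cn/\epsilon$.

When $\beta=0$ we have $h=1$, so only the second and fourth cases occur. □

## B Proof of Theorem 5

### B.1 Removing the additive part

**Lemma 8.** *With $O(s\log n)$ non-adaptive queries, one can compute an efficient $s$-sparse vector $x$ such that $\mathbb E\|x-\phi\|_2^2\le32\mathcal E(v)$ for every $s$-junta $v$.*

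*Proof.* Draw $p$ uniformly from $[1/4,3/4]$. Draw independent coalitions $S,S'$, each including every player independently with probability $p$. Form the row $(z_S-z_{S'})/\sqrt{2p(1-p)}$ and the response $(v(S)-v(S'))/\sqrt{2p(1-p)}$. Repeating $N$ times gives a system $y=A\phi+\xi$. By (1), $\mathbb E\|\xi\|_2^2\le2N\mathcal E(v)$.

The rows are independent, isotropic, and uniformly subgaussian. For such matrices, $N=O(s\log(en/s))$ rows ensure, with probability at least $1/2$, that $\|Au\|_2^2\ge N\|u\|_2^2/2$ for all $2s$-sparse $u$ [Foucart and Rauhut, 2013, Theorem 9.6]. Draw the design conditionally on this event. This needs no queries and at most doubles $\mathbb E\|\xi\|_2^2$.

Let $x$ minimize $\|Ax-y\|_2$ over efficient $s$-sparse vectors. Since $\phi$ is feasible, $\|A(x-\phi)\|_2\le2\|\xi\|_2$. Hence $\|x-\phi\|_2^2\le8\|\xi\|_2^2/N$. □

The game $f=v-v(\emptyset)-\langle x,z_\cdot\rangle$ is normalized, and $\phi(v)=x+\phi(f)$. A query to $f$ is a query to $v$ at the same coalition. If $v$ is an $s$-junta, then $f$ is a $2s$-junta, and $\mathbb E\|f\|_\mu^2\le33\mathcal E(v)$ by (2).

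It therefore suffices to estimate $\phi(f)$ with mean squared error $\epsilon\|f\|_\mu^2/33$ and squared bias $\beta\|f\|_\mu^2/33$. The bias bound passes through the average over $x$ by Jensen's inequality.

### B.2 Kernel averages

By (3) and $|a_{S,i}|\le1$, the vector $G=G_N(f)$ is unbiased and

$$\mathbb E(G_i-\phi_i(f))^2\le W\|f\|_\mu^2/N. \tag{12}$$

Summing over $i$ gives the $O(n\log n/\epsilon)$ bound in part 1.

Independent centered vectors in $\mathbb R^n$ satisfy $\mathbb E\|\sum_jX_j\|_\infty^2\le8(1+\log2n)\sum_j\mathbb E\|X_j\|_\infty^2$ [Parada et al., 2026, Lemma 11]. The vector $\mathrm{Top}_{2s}(G)-\phi(f)$ has at most $4s$ nonzero entries, each of magnitude at most $2\|G-\phi(f)\|_\infty$. Therefore

$$\mathbb E\|\mathrm{Top}_{2s}(G)-\phi(f)\|_2^2\le Cs\log^2(n)\,\|f\|_\mu^2/N. \tag{13}$$

This proves part 2, since squared bias never exceeds mean squared error.

### B.3 Hashed marginals and exact unbiasedness

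**Lemma 9.** *Let $f$ be normalized, let $F$ contain at most $t$ non-dummy players, and put $\delta_r=(2/3)^{r-1}$. For $i\in F$, we have $\mathbb P(\widehat\partial_i\ne\partial_if(S))\le\delta_r$. If moreover $F=[n]$ and the base coalition $S$ has a permutation-invariant law, then*

$$\mathbb E\Big[\big(\widehat\partial_i^{\,2}+(\partial_if(S))^2\big)\mathbf 1\{\widehat\partial_i\ne\partial_if(S)\}\Big]\le3n^2\delta_r\|f\|_\mu^2.$$

*Proof.* Let $D_j$ be the $j$-th entry of the median. Call repetition $j$ *bad* if $B_j(i)$ contains a non-dummy other than $i$. This has probability at most $1/10$, and otherwise $D_j=\partial_if(S)$.

An error requires at least $(r+1)/2$ bad repetitions. That event is independent of $S$ and has probability at most $2^r10^{-r/2}\le\delta_r$.

For the second claim, the laws of $S$, $S\triangle\{i\}$, and $S\triangle B_j(i)$ are invariant under permutations fixing $i$. Each therefore gives a coalition $S'$ of size $0<k<n$ probability at most $n/\binom nk\le n^2\mu(S')/4$. So $\mathbb ED_j^2$ and $\mathbb E(\partial_if(S))^2$ are at most $n^2\|f\|_\mu^2$.

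Finally, $\widehat\partial_i^{\,2}\le\frac2r\sum_jD_j^2$. For each $j$, an error requires at least $(r-1)/2$ of the *other* repetitions to be bad. That event is independent of $D_j$ and has probability at most $\delta_r$. Adding the bounds proves the claim. □

To finish part 1, compute hashed marginals at $U$ with $F=[n]$ and $t=2s$. Draw a uniform player $I$, query $U\triangle\{I\}$, and set

$$X=\widehat\partial+n\big(\partial_If(U)-\widehat\partial_I\big)e_I. \tag{14}$$

Averaging over $I$ gives the vector $\partial f(U)$. So $X$ is unbiased for every normalized game.

The conditional variance in (14) is at most $n\|\widehat\partial-\partial f(U)\|_2^2$. For a $2s$-junta, Lemma 9 bounds its expectation by $6n^4\delta_r\|f\|_\mu^2$, which is at most $\|f\|_\mu^2$ for some $r=O(\log n)$. With (4), this gives

$$\mathbb E\|X-\phi(f)\|_2^2\le(4s+1)\|f\|_\mu^2.$$

Average $O(s/\epsilon)$ independent copies, each costing $O(s\log n)$ queries. This proves part 1.

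### B.4 The intermediate regime

Put $L=\log(n/\epsilon)$ and $k=(s\epsilon/\beta)^{1/3}\in[1,s]$. For a large constant $A$, run Algorithm 1 with

$$N_0=\lceil AL^2/\beta\rceil,\quad N_1=\lceil AL^2ks/\epsilon\rceil,\quad N_2=\lceil ALk^2/\epsilon\rceil,\quad t=\lceil12s/k\rceil+r.$$

We choose $r=O(L)$ in Step 3. Since $1/\beta\le ks/\epsilon$, the query count is $O(L^3ks/\epsilon)$, as claimed.

**Step 1: clipping changes little.** This step is a version of the level-one inequality [Talagrand, 1996]. The coordinates of a uniform subset of fixed size are negatively associated [Joag-Dev and Proschan, 1983]. Hoeffding's lemma then gives $\mathbb Ee^{\lambda\langle u,a_S\rangle}\le e^{\lambda^2\|u\|_2^2/8}$ for $u\ge0$ and every real $\lambda$.

Split a general unit vector $u$ into its positive and negative parts. Cauchy–Schwarz gives the bound $e^{\lambda^2/4}$. Thus, for $S\sim\mu/W$,

$$\mathbb P(\langle u,a_S\rangle^2>x)\le2e^{-x}.$$

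Let $\alpha$ be the mass of $\{|f|>b\}$ under $\mu/W$. Exchangeability gives $\mathbb E\alpha\le1/N_0$. Integrating the tail above $\log(2N_0)$, and using (3) and Cauchy–Schwarz, we get for every unit $u$

$$\langle u,\phi(f-g)\rangle^2\le W\|f\|_\mu^2\big(\alpha\log(2N_0)+1/N_0\big).$$

Take the supremum over $u$ and then the expectation. Also bound $b^2$ by the sum of the $N_0$ squared samples. This yields

$$\mathbb E\|\phi(f)-\phi(g)\|_2^2\le C\frac{\log A}A\,\beta\|f\|_\mu^2,\qquad \mathbb Eb^2\le\frac{AL^2}\beta\|f\|_\mu^2. \tag{15}$$

**Step 2: exact marginals.** Condition on $b$. The game $g$ is a normalized $2s$-junta with $\|g\|_\mu\le\|f\|_\mu$. Consider an ideal run that uses the true marginals. In it, $Y_i$ is defined for every player and is independent of $F$.

The choice in line 5 is independent of the two estimates it chooses between. Hence $\mathbb EY=\phi(g)$. For a dummy, $Y_i=0$.

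For a non-dummy, let $\pi_i=\mathbb P(\partial_ig(U)\ne0)$, so that $\mathbb E(\partial_ig(U))^2\le4b^2\pi_i$. By (12),

$$\mathbb E(Y_i-\phi_i(g))^2\le\frac{W\|f\|_\mu^2}{N_1}+(1-\pi_i)^{N_2}\frac{4b^2\pi_i}{N_2}\le\frac{W\|f\|_\mu^2}{N_1}+\frac{4b^2}{N_2^2}.$$

Averaging the output over $F$ gives $Y$, with conditional variance $(k-1)\|Y-\psi\|_2^2$. So the ideal output is unbiased for $\phi(g)$. Its mean squared error is at most

$$2k\,\mathbb E\|Y-\phi(g)\|_2^2+2k\,\mathbb E\|\psi-\phi(g)\|_2^2.$$

Apply (13), average over $b$, and use (15) and $k^3=s\epsilon/\beta$. The error is at most

$$Cks\Big(\frac{L^2\|f\|_\mu^2}{N_1}+\frac{\mathbb Eb^2}{N_2^2}\Big)\le\frac CA\,\epsilon\|f\|_\mu^2.$$

**Step 3: hashing errors.** By a Chernoff bound, $F$ has more than $t$ non-dummies with probability at most $2^{-r}$. By Lemma 9, given $b$, the actual and ideal outputs differ with probability at most $2^{-r}+2nN_2\delta_r$.

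Each $Y_i$ is bounded by $Wb$ in either run, so the outputs are always within distance $2kWb\sqrt n$. All of $k$, $N_2$, and $1/\beta$ are polynomial in $n/\epsilon$. By (15), some $r=O(L)$ makes the expected squared distance at most $\beta\|f\|_\mu^2/A$.

Only Steps 1 and 3 contribute to the bias. For large $A$, the triangle inequality gives both bounds required in Appendix B.1. This proves part 3. □

## C Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Reduce to a normalized $2s$-junta $f$ as in Appendix B.1. Maintain a set $V$ of known non-dummies, initially empty. Let

$$\gamma(S)=\mathbf 1\{f(S)\ne f(S\cap V)\},\qquad c_i(S)=\mathbb P(U\in\{S,S\triangle\{i\}\}).$$

Let $\nu$ equal $\mu/(2W)$, plus mass $1/4$ at each of $\emptyset$ and $[n]$. Then $c_i(S)\le2W\nu(S)$ for all $S$. In each round, draw $S\sim\nu$ and consider

$$X_i=\frac{\mu(S)f(S)a_{S,i}}{\nu(S)}\quad(i\in V),\qquad X_i=\frac{\gamma(S)\,c_i(S)\,\partial_if(S)}{\nu(S)\,(1+\gamma(S\triangle\{i\}))}\quad(i\notin V).$$

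If $i\notin V$ and $\partial_if(S)\ne0$, then $\gamma=1$ on at least one of $S$ and $S\triangle\{i\}$. The denominator ensures that this pair is counted exactly once. By (3) and (4), $\mathbb EX=\phi(f)$ and $\mathbb EX_i^2\le8W\|f\|_\mu^2$. Dummies have $X_i=0$.

If $\gamma(S)=0$, two queries determine $X$. If $\gamma(S)=1$, compute hashed marginals at $S$ with $F=[n]$ and $t=2s$. Use them in place of the true marginals, including inside $\gamma(S\triangle\{i\})$, to form $\widehat X$. Then record $\widehat X+n(X_I-\widehat X_I)e_I$ for a uniform player $I$, at the cost of one more query.

The recorded vector is unbiased. The difference $|\widehat X_i-X_i|$ vanishes when $\widehat\partial_i$ is correct, and is otherwise at most $2W(|\widehat\partial_i|+|\partial_if(S)|)$. By Lemma 9, some $r=O(\log n)$ makes the added variance at most $\|f\|_\mu^2$.

After a round with $\gamma(S)=1$, binary search between $S\cap V$ and $S$ finds a new non-dummy, which we add to $V$. So there are at most $2s$ such rounds, each costing $O(s\log n)$ queries.

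Given the past, each round is unbiased with variance $O(sW)\|f\|_\mu^2$. Averaging $O(sW/\epsilon)$ rounds proves the claim. □

*Proof of Proposition 7.* We may assume that $n$ is large and that the query count satisfies $m\le n/\epsilon$. Consider games supported on $\mathcal C=\{S:n/4\le|S|\le3n/4\}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal C}$ onto the span of the $n$ functions $S\mapsto\mu(S)a_{S,i}$. It has trace at most $n$ and commutes with permutations of the players. So $\Pi_{SS}\le n2^{-n/2}$, by (6) with $n$ in place of $d$.

Draw $g\sim N(0,I-\Pi)$. Then $\phi(g)=0$ and $\mathbb E\,\mathcal E(g)\le6$. For any $Q\subseteq\mathcal C$ of size at most $m$, the covariance of $g$ on $Q$ satisfies $\Sigma_Q\succeq(1-mn2^{-n/2})I\succeq I/2$.

For $j\ge2$, let $u_j(S)=\mathbf 1\{S\in\mathcal C\}\langle a_S,e_j-e_1\rangle$. For each size $k$, symmetry gives

$$\sum_{|S|=k}\mu(S)a_Sa_S^\top=\frac{I-\mathbf 1\mathbf 1^\top/n}{n-1}.$$

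Hence $\phi(u_j)=\kappa(e_j-e_1)$ with $\kappa\ge1/3$.

Compare the transcripts for $g$ and $g+u_j/\sqrt m$, ignoring repeated queries and queries outside $\mathcal C$. Given the past, the $t$-th answer is Gaussian under both laws, with the same variance. Its mean is shifted by a predictable number $\zeta_t$ of standard deviations. By Cholesky factorization, the final query set $Q$ satisfies

$$\sum_t\zeta_t^2=\frac1m\,u_{j,Q}^\top\Sigma_Q^{-1}u_{j,Q}\le2.$$

So the likelihood ratio has second moment at most $e^2$ under $g$. Unbiasedness and Cauchy–Schwarz give $\kappa^2/m\le e^2\,\mathbb E_g\widehat\phi_j^{\,2}$. Summing over $j$ yields $(n-1)/(9m)\le6e^2\epsilon$. □
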